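\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Exceptional exponents in the Prelov inequality]{Exceptional exponents in the Prelov inequality for concave entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that if a concave symmetric entropy satisfies Prelov's inequality with exponent $2$, then it violates the inequality for at most $2k+2$ of the integer exponents $3\leq n<5\cdot2^k$. This bound is attained for all $k$ by an entropy whose exceptional exponents are exactly $3,4,8,9,18,19,\dots$. If the inequality is assumed instead for one integer exponent $m\geq3$, then the exceptions have upper density at most $(m-2)/(m-1)$, and this is also sharp.
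\end{abstract}

\maketitle

\section{Introduction}

Let us call \emph{entropy} any continuous concave function $H\not\equiv0$ on $[0,1]$ such that
$$H(0)=0\quad\text{and}\quad H(t)=H(1-t),\quad t\in[0,1].$$
Such functions measure the uncertainty of a bit in the sense of DeGroot \cite{DeG62}, the basic example being $h(t)=-t\log t-(1-t)\log(1-t)$. For an integer $n\geq2$, we say that $H$ satisfies $(P_n)$ if
\begin{equation}\label{eqn:P}
p^n(1+q^n-p^n)H(q^n)>q^n(1+p^n-q^n)H(p^n)
\end{equation}
for all $q\in(0,1/2)$ and $p=1-q$. For $H=h$, this inequality arose in Prelov's work \cite{Pre10} on maximizing information under a constraint on variation (see also Pinsker \cite{Pin05} and Prelov \cite{Pre09}). He proved it for $q$ near $0$, for $q$ near $1/2$ and for large $n$, and conjectured the following result of \cite{HX23}.

\begin{thm}[Huang and Xue, 2023]\label{thm:HX}
The function $h$ satisfies $(P_n)$ for all $n\geq2$.
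\end{thm}

Huang and Xue first prove $(P_2)$, and then deduce the other cases from it by a computation special to $h$. (That computation contains a slip, which is repaired in Remark \ref{rem:repair}.) We ask how far this reduction to the quadratic case extends to other entropies, a question which does not seem to have been considered before. Put
$$E(H)=\{n\geq2: H\text{ does not satisfy }(P_n)\}.$$
It turns out that $(P_2)$ implies no single one of the other cases, and yet it forces almost all of them. From $n=5$ onwards we describe the possible exceptions completely.

\begin{thm}\label{thm:main}
Consider, for integers $n<n'$, the condition
\begin{equation}\label{eqn:gap}
n'=n+1\quad\text{or}\quad n'\geq2n.
\end{equation}
\begin{enumerate}
\item[(i)] If an entropy $H$ satisfies $(P_2)$, then \eqref{eqn:gap} holds for all $n<n'$ in $E(H)$ with $n\geq5$.
\item[(ii)] Conversely, if $E\subset\{3,4,\dots\}$ and \eqref{eqn:gap} holds for all $n<n'$ in $E$, then $E=E(H)$ for an entropy $H$ of class $C^\infty$ on $(0,1)$.
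\end{enumerate}
\end{thm}

The number $5$ in (i) cannot be lowered, see Remark \ref{rem:47}. By (i), each interval $[5\cdot2^{i},5\cdot2^{i+1})$, $i\geq0$, contains at most two exceptions. Together with (ii) this gives an exact count.

\begin{cor}
If an entropy $H$ satisfies $(P_2)$, then
$$\#\{n\in E(H):n<5\cdot2^k\}\leq2k+2,\quad k=0,1,2,\dots.$$
Equality holds for all $k$ for an entropy with
$$E(H)=\{5\cdot2^k-2,\ 5\cdot2^k-1:k\geq0\}=\{3,4,8,9,18,19,38,39,\dots\}.$$
\end{cor}

No other exponent controls almost all the remaining ones.

\begin{thm}\label{thm:m}
Let $m\geq3$ be an integer. There is a constant $C_m$ such that, for every entropy $H$ satisfying $(P_m)$,
$$\#\{n\in E(H):n\leq N\}\leq\frac{m-2}{m-1}N+C_m\log N,\quad N\geq2.$$
For some such $H$, the left side is at least $\frac{m-2}{m-1}N-C_m\log N$ for infinitely many $N$.
\end{thm}

Finally, Theorem \ref{thm:HX} cannot be extended to any entropy much smaller than $h$.

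\begin{thm}\label{thm:lower}
If an entropy $H$ satisfies $(P_2)$ and $H(1/2)=h(1/2)$, then
$$H(t)\geq0.72\,h(t),\quad t\in[0,1].$$
\end{thm}

In particular $(P_2)$ fails for every entropy with finite slope at $0$, such as the Tsallis entropies of order greater than one. The information-theoretic meaning of \eqref{eqn:P} for general $H$ is explained in Remark \ref{rem:info}.

\section{Proof of Theorem \ref{thm:main}: necessity}

The idea is that $(P_2)$ forces $H(t)/t$ to double between $t$ and $t^2/4$, while an exceptional exponent $n$ keeps it nearly constant from $2^{-n}$ down to the scale $4^{-n}$.

The function $\phi(t)=H(t)/t$ is positive and nonincreasing on $(0,1)$. Throughout the paper we write
$$x=p^n,\quad y=q^n,\quad z=1-x,\quad w=\min\{x,z\}.$$
Thus $y<2^{-n}<x$, $xy<4^{-n}$ and $\sqrt x+\sqrt y\leq1$. Inequality \eqref{eqn:P} becomes
\begin{equation}\label{eqn:phi}
(1+y-x)\phi(y)>(1+x-y)\phi(x).
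\end{equation}
Since $x\phi(x)=z\phi(z)$, a sufficient condition for \eqref{eqn:phi} is
\begin{equation}\label{eqn:suff}
\phi(y)\geq\frac{1+x}{1-x}\phi(x)=\frac{1+x}{x}\phi(z).
\end{equation}
In particular $\phi(y)\geq3\phi(w)$ is sufficient.

For $0<t<u\leq1-t$, let $\xi\mapsto a+b\xi$ be the line meeting $H$ at $t$ and $u$. Here $a,b\geq0$, and we put $c(t,u)=a/b\in[0,\infty]$. By concavity, $a$ does not decrease and $b$ does not increase when $t$ or $u$ grows. So $c(t,u)$ is nondecreasing in each variable. Moreover,
\begin{equation}\label{eqn:ratio}
\frac{\phi(t)}{\phi(u)}=\frac{1+c/t}{1+c/u},\quad c=c(t,u),
\end{equation}
where the right side is increasing in $c$ and is read as $u/t$ for $c=\infty$. Substituting the line through $y$ and $x$ in \eqref{eqn:phi}, we find
\begin{equation}\label{eqn:chord}
\eqref{eqn:phi}\Longleftrightarrow c(y,x)>\frac{2xy}{1-x-y}.
\end{equation}
Pairing opposite terms in the expansion of $(p+q)^n$ gives $1-x-y\geq(2^n-2)\sqrt{xy}$. Hence
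\begin{equation}\label{eqn:cn}
\frac{2xy}{1-x-y}\leq c_n:=\frac{2\cdot4^{-n}}{1-2^{1-n}},
\end{equation}
with equality in the limit $q\to1/2$. Note that $2\cdot4^{-n}<c_n\leq4^{1-n}$.

\begin{lem}\label{lem:double}
Let $H$ satisfy $(P_m)$, $m\geq2$. Then
\begin{equation}\label{eqn:double}
\phi\big((t/m)^m\big)\geq\Big(1+\frac1{\sqrt{1-t}}\Big)\phi(t)\geq2\phi(t),\quad0<t\leq1/2.
\end{equation}
If \eqref{eqn:phi} fails for some $n$ and $q$, then
\begin{equation}\label{eqn:rough}
y>m^{-m^2-m}w^{m^2}.
\end{equation}
\end{lem}

\begin{proof}
Take $n=m$ and choose $q$ so that $z=t$. Then $t\leq mq$, so $y\geq(t/m)^m$. By \eqref{eqn:phi},
$$\frac{\phi(y)}{\phi(z)}>\frac{z(1+x-y)}{x(z+y)}\geq1+\frac1{\sqrt x},$$
since the middle term decreases in $y$ and equals the last one for $y=(1-\sqrt x)^2$. This proves \eqref{eqn:double}. If \eqref{eqn:rough} is false, then two applications of \eqref{eqn:double} give $\phi(y)\geq4\phi(w)$, and \eqref{eqn:phi} holds.
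\end{proof}

\begin{lem}\label{lem:flat}
Let $H$ satisfy $(P_2)$, let $5\leq n\in E(H)$, and put $\delta=2^{-n}$. Then $c(t,u)\leq c_n$ whenever $0<t\leq\delta/4$ and $t<u\leq\delta$. In particular,
\begin{equation}\label{eqn:flat}
\phi(t)\leq(1+2\delta^2/t)\phi(\delta),\quad0<t\leq\delta/4.
\end{equation}
\end{lem}

\begin{proof}
Fix $q$ for which \eqref{eqn:phi} fails, so that $c(y,x)\leq c_n$. It suffices to prove $y\geq\delta/4$. Indeed, the first assertion then follows from the monotonicity of $c$, and the second from \eqref{eqn:ratio} and $1+c_n/\delta=(1-2\delta)^{-1}$.

By \eqref{eqn:rough} we have $y>w^4/64$. If $x\geq1/2$, then $1/2\geq z\geq nqp^{n-1}\geq nq/2$, whence
$$y\leq q^4/5<(5q/2)^4/64\leq z^4/64.$$
If $3/8\leq x<1/2$, then $p\geq(3/8)^{1/5}>0.82$, whence
$$y<0.18^5<2\cdot10^{-4}<x^4/64.$$
Both are impossible, so $x<3/8$. In this range $\sqrt{1-x}\geq2x$, that is,
$$1+\frac1{\sqrt{1-x}}\geq\frac{1+x}{1-x}.$$
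As \eqref{eqn:suff} fails, \eqref{eqn:double} now gives $y>x^2/4$. Thus $x^3<4xy<1/256$, and $x+y<1/6+1/32<1/5$. By \eqref{eqn:double}, \eqref{eqn:ratio}, the monotonicity of $c$ and \eqref{eqn:chord},
$$2\leq\frac{\phi(x^2/4)}{\phi(x)}\leq1+\frac{4c(y,x)}{x^2}\leq1+\frac{10y}{x}.$$
So $p/q\leq10^{1/n}$, and the power mean inequality yields
$$\frac\delta y=\Big(\frac{1+p/q}2\Big)^n\leq\Big(\frac{1+10^{1/5}}2\Big)^5<1.3^5<4.\qedhere$$
\end{proof}

Now let $H$ satisfy $(P_2)$, and suppose that $n\geq5$ and $n'=n+k$ belong to $E(H)$, where $2\leq k\leq n-1$. Put $\delta=2^{-n}$ and $\delta'=2^{-n'}$. There are two cases to exclude.

\textbf{Case I.} Let $k\leq n-2$. We use \eqref{eqn:double}, and then \eqref{eqn:flat} for $n'$ and for $n$:
$$2\phi(\delta)\leq\phi(\delta^2/4)\leq(1+2^{3-2k})\phi(\delta')\leq(1+2^{3-2k})(1+2^{k+1-n})\phi(\delta).$$
The last coefficient is at most $\frac32\cdot\frac54$ if $k=2$, and at most $\frac98\cdot\frac32$ if $k\geq3$. Both numbers are less than $2$, a contradiction.

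\textbf{Case II.} Let $k=n-1$. Then $\delta'=2\delta^2$, so $16\delta'\leq\delta$ and $c_n\leq\frac{16}{15}\delta'$. Lemma \ref{lem:flat} and \eqref{eqn:ratio} give $\phi(\delta')\leq\frac{31}{16}\phi(16\delta')$. By \eqref{eqn:double}, and \eqref{eqn:flat} for $n'\geq9$,
$$2\phi(16\delta')\leq\phi(64\delta'^2)\leq\frac{33}{32}\phi(\delta')\leq\frac{1023}{512}\phi(16\delta'),$$
again a contradiction. This proves Theorem \ref{thm:main}(i).

\section{Proof of Theorem \ref{thm:main}: sufficiency}

We begin with a family of piecewise linear entropies. Let $(s_j)_{j\geq1}$ and $(\gamma_j)_{j\geq1}$ be positive decreasing sequences with $s_1<1/2$ and $s_{j+1}+\gamma_j\leq s_j/2$. Define a symmetric function $H$ by $H(0)=0$ and
\begin{equation}\label{eqn:stair}
H=1\ \text{ on }[s_1,1/2],\qquad H(t)=H(s_j)\frac{t+\gamma_j}{s_j+\gamma_j}\ \text{ on }[s_{j+1},s_j].
\end{equation}
The slopes increase with $j$, and $H(s_{j+1})\leq H(s_j)/2$. So $H$ is an entropy. We record four properties.

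\begin{enumerate}
\item[(a)] If $y\geq s_1$, then $c(y,x)=\infty$ and \eqref{eqn:phi} holds.
\item[(b)] If $s_{j+1}<2^{-n}<s_j$ and $\gamma_j<c_n$, then \eqref{eqn:phi} is strictly reversed for $q$ near $1/2$. Indeed $c(y,x)=\gamma_j$ there, and we use \eqref{eqn:chord} and the limit in \eqref{eqn:cn}.
\item[(c)] If $s_{j+1}\leq t\leq s_j$ and $0\leq\gamma\leq\gamma_j$, then $\dfrac{\phi(t)}{\phi(s_j)}\geq\dfrac{1+\gamma/t}{1+\gamma/s_j}$, by \eqref{eqn:ratio}.
\item[(d)] Let $s_j/(s_j+\gamma_{j-1})\leq\theta\leq1$, where $\gamma_0=\infty$. For $0<u\leq1/2$ and $v=s_j/u$,
$$\phi(u)/\phi(s_j)\leq\max\{v,\ \theta+(1-\theta)v\}.$$
Indeed, $H(u)\leq H(s_j)$ for $u\leq s_j$, while for $u\geq s_j$ the graph of $H$ lies below its right tangent at $s_j$.
\end{enumerate}

Let $E$ be as in Theorem \ref{thm:main}(ii). Split it into maximal blocks $\{n:n_j\leq n\leq k_j\}$ of consecutive integers, in increasing order. By \eqref{eqn:gap},
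$$k_j\leq n_j+1\quad\text{and}\quad n_{j+1}\geq2k_j.$$
If $E$ is finite, append infinitely many empty blocks, with $n_j\geq10$ and $k_j=n_j-1$, keeping these relations. Fix $1<\kappa\leq1.01$ and take in \eqref{eqn:stair}
$$s_j=\kappa2^{-n_j},\qquad\gamma_j=2\cdot4^{-k_j}.$$
This is admissible, as $s_{j+1}+\gamma_j\leq3\kappa4^{-k_j}\leq s_j/2$. Since $\gamma_{j-1}\geq2s_j/\kappa$, we may take $\theta=0.336$ in (d). Since $\gamma_j\geq s_j^2/(2\kappa^2)$, we may take $\gamma=0.49s_j^2$ in (c). From $n_1,k_1\geq3$ we also get
$$s_1\leq0.12625,\quad s_2<0.016,\quad\phi(s_1)>7.9,\quad\phi(s_2)=\frac{1+\gamma_1/s_2}{s_1+\gamma_1}>18.$$

By (b), $E\subset E(H)$. Let now $2\leq n\notin E$. We prove \eqref{eqn:phi} in three cases. In the last two we put $r=1-\sqrt x$, so that $z=r(1+\sqrt x)$ and $y\leq r^2$. By \eqref{eqn:suff} it is then enough to show
\begin{equation}\label{eqn:goal}
\phi(r^2)\geq\frac{1+x}x\phi(z).
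\end{equation}

\textbf{Case I.} Let $x<1/2$, and suppose that \eqref{eqn:phi} fails. By (a), $s_{j+1}\leq y<s_j$ for some $j$. Then $\gamma_j\leq c(y,x)\leq4^{1-n}$, so $n\leq k_j$. As $n\notin E$, we have $n<n_j$, and thus $s_j/x<0.505$. If $x\leq3/16$, then (d) gives
$$\frac{1+x}{1-x}\phi(x)\leq\frac{19}{13}\cdot0.672\,\phi(s_j)<\phi(y).$$
If $3/16<x<1/2$, then by convexity
$$\frac{1+x}{1-x}\phi(x)=\frac1x+\frac2{1-x}<7.8<\phi(s_1)\leq\phi(y).$$
So \eqref{eqn:suff} holds, a contradiction.

\textbf{Case II.} Let $x\geq1/2$ and $r^2\geq s_2$. Since $H(z)\leq1$, \eqref{eqn:goal} follows from
$$H(r^2)\geq r\psi(r),\quad\text{where}\quad\psi(r)=\frac{1+(1-r)^{-2}}{2-r}.$$
The function $\psi$ has positive Taylor coefficients, so it is convex. Comparing the endpoint values, we see that $\psi(r)\leq1+2.6r$ on $[0,1-1/\sqrt2]$. In particular $r\psi(r)<1$, which settles the range $r^2\geq s_1$. If $r^2<s:=s_1$, then (c) and $0.64r^2+0.49s^2\geq1.12rs$ give
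$$H(r^2)\geq\frac{r^2+0.49s^2}{1.07s}\geq\frac{1.12rs+0.36r^2}{1.07s}\geq r+2.6r^2.$$

\textbf{Case III.} Let $x\geq1/2$ and $s_{j+1}\leq r^2<s_j$, where $j\geq2$. Put $s=s_j$ and $v=s/z$. Here $s<0.016$, $x>3/4$ and $\phi(s)>18$. Since $(1+\sqrt x)^2\geq4-3z$, (c) gives
$$1.008\,\frac{\phi(r^2)}{\phi(s)}\geq1+\frac{0.49s^2}{r^2}\geq1+1.96v^2-0.024v.$$
On the other hand, $\frac{1+x}x\phi(z)=2\phi(z)+H(z)/x\leq2\phi(z)+0.075\phi(s)$. So by (d),
$$1.008\,\frac{1+x}x\,\frac{\phi(z)}{\phi(s)}\leq\max\{0.076+2.016v,\ 0.753+1.339v\}.$$
Thus \eqref{eqn:goal} follows from
$$0.924+1.96v^2\geq2.04v\quad\text{and}\quad0.247+1.96v^2\geq1.363v.$$
By the AM--GM inequality the left sides are at least $2.6v$ and $1.39v$. Hence $E(H)=E$.

It remains to smooth this function, which we now denote by $H_\kappa$. Let $\rho$ be a smooth probability density compactly supported in $(1,1.01)$, and consider the entropy $\widetilde H=\int H_\kappa\rho(\kappa)\,d\kappa$. On $(0,1/2]$ we have a locally finite sum
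$$H_\kappa(t)=1-\sum_j\alpha_j(\kappa)(\kappa2^{-n_j}-t)_+$$
with smooth $\alpha_j$. Hence $\widetilde H$ is smooth on $(0,1)$. Inequality \eqref{eqn:P} is linear in $H$, and for $n\in E$ a single $q$ in (b) serves for all $\kappa$ in the support of $\rho$. Therefore $E(\widetilde H)=E$, and Theorem \ref{thm:main} is proved.

\begin{rem}\label{rem:47}
An entropy satisfying $(P_2)$ may have both $4$ and $7$ in $E(H)$. Take the blocks $\{4\}$ and $\{7\}$ followed by empty ones, let $\kappa=1.001$, and replace $\gamma_1$ by $1/113<c_4$. Then $4,7\in E(H)$ by (b). For $n=2$, property (a) covers $x<1/2$, and Cases II and III apply unchanged except when $j=2$. In that range $q=r<0.09$. After multiplying $H$ by $s_1+\gamma_1$, we have
$$H(q^2)\geq2.09(q^2+2^{-13}),\qquad H(p^2)\leq\min\{2q-q^2+\gamma_1,\ 0.0715\}.$$
As $(P_2)$ reads $pH(q^2)>qH(p^2)$, we need $f(q)=2.09(1-q)(q+2^{-13}/q)$ to exceed this minimum. At $q=0.032$, $f$ is above $0.072$ and both entries are below $0.072$. This suffices, because $f(q)-2q+q^2$ decreases on $(0,0.032]$ and $f$ increases on $[0.032,0.09]$.
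\end{rem}

\section{Proof of Theorem \ref{thm:m}}

Put $\sigma=(m-2)/(m-1)$. All constants in this section depend only on $m$.

Let $H$ satisfy $(P_m)$. The function $f(s)=\phi(2^{-s})$ is nondecreasing, and by \eqref{eqn:double},
\begin{equation}\label{eqn:fdouble}
f(ms+C)\geq2f(s),\quad s\geq1,\quad\text{where }C=m\log_2m.
\end{equation}
Fix $\varepsilon>0$ with $(1+\varepsilon)^{4m+2}<2$, and a positive integer $J$ with $2^{2-J}\leq\varepsilon$. We claim that, for some $N_0\geq\max\{2J,C\}$,
\begin{equation}\label{eqn:fflat}
f(2n-J)\leq(1+\varepsilon)f(n),\quad N_0\leq n\in E(H).
\end{equation}
Indeed, suppose that \eqref{eqn:phi} fails at $q$. Since $z\geq q$, \eqref{eqn:rough} excludes $w=z$ for large $n$. So $w=x$, and \eqref{eqn:rough} gives $x=O(2^{-n/m^2})$. Let $b(t+c)$ be the line meeting $H$ at $y$ and $x$. Then $f(n)\geq\phi(x)\geq b$. By concavity and the monotonicity of $\phi$,
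$$\phi(t)\leq b\Big(1+\frac c{\min\{t,y\}}\Big)\leq b\Big(1+\max\Big\{\frac{4^{1-n}}t,\frac{2x}{1-x-y}\Big\}\Big).$$
Taking $t=2^{J-2n}$ proves \eqref{eqn:fflat}.

Let $U$ be the union of the intervals $[n,2n-J]$ over $N_0\leq n\in E(H)$, and let $u$ be the left endpoint of a component of $U$. This component cannot contain $[u,mu+C]$. Otherwise, take a minimal cover of $[u,mu+C]$ by our intervals, ordered from left to right. Each has length at least $u/2$, alternate ones are disjoint, and all left endpoints lie in $[u,u+mu]$. So there are at most $4m+2$ of them. Then \eqref{eqn:fflat} gives $f(mu+C)<2f(u)$, contrary to \eqref{eqn:fdouble}.

Let $u_i$ and $e_i$ be the least and the greatest element of $E(H)$ in the $i$th component, which is thus $[u_i,2e_i-J]$. We have shown
$$e_i\leq\frac m2u_i+O(1),\qquad u_{i+1}>2e_i-J\geq\frac32u_i.$$
Put $D(N)=\#\{n\in E(H):N_0\leq n\leq N\}-\sigma N$ and $e_0=0$. For $u_i\leq N\leq e_i$,
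$$\begin{aligned}
D(N)-D(e_{i-1})&\leq\sigma e_{i-1}+(1-\sigma)e_i-u_i+1\\
&\leq\Big(\frac\sigma2+\frac{(1-\sigma)m}2-1\Big)u_i+O(1)=O(1),
\end{aligned}$$
because the bracket vanishes. Outside these ranges $D$ decreases, and only $O(\log N)$ of the $u_i$ are at most $N$. This proves the upper bound.

For the example, take in \eqref{eqn:stair}
$$n_1=m+10,\quad n_{j+1}=m(n_j-3)+5,\quad s_j=2^{-n_j},\quad\gamma_j=(8s_j)^m=32s_{j+1}.$$
Then $\gamma_j\leq s_j/4$, and (d) holds with $\theta=1/33$. To verify $(P_m)$, we may assume by (a) that $s_{j+1}\leq y<s_j$, and it suffices to show $\phi(y)\geq3\phi(w)$. If $x<1/2$, then
$$3\phi(x)\leq3\cdot2^m<\phi(s_1)\leq\phi(y).$$
If $x\geq1/2$, put $v=s_j/z$. Since $y=q^m\leq z^m$, (c) and (d) give
$$\frac{\phi(y)}{\phi(s_j)}\geq\frac{1+(8v)^m}2\geq3\Big(\frac1{33}+v\Big)\geq\frac{3\phi(z)}{\phi(s_j)},$$
where the middle inequality is checked separately for $v\leq1/8$ and $v\geq1/8$.

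By (b), $E(H)$ contains every integer $n$ with $n_j<n\leq m(n_j-3)/2$. Also $n_i=m^{i-j}n_j+O(1)$ for $i\leq j$. So for $N=\lfloor m(n_j-3)/2\rfloor$, the number of exceptions up to $N$ is at least
$$\Big(\frac m2-1\Big)\frac m{m-1}n_j-O(j)=\sigma N-O(\log N).$$
This completes the proof.

\section{Proof of Theorem \ref{thm:lower}}

We compare $H$ with a perturbation of $h$ for which the quadratic inequality is reversed. The computation in \cite[Section 2]{HX23} amounts to the identity
\begin{equation}\label{eqn:lambda}
ph(q^2)-qh(p^2)=p^2q^2\big(\lambda(p)-\lambda(q)\big),
\end{equation}
where
$$\lambda(t)=\frac{(1-t)\log(1-t)+(1+t)\log(1+t)}{t^2}=\sum_{k\geq0}\frac{t^{2k}}{(k+1)(2k+1)}.$$
Since $p+q=1$, we have $p^{2k}-q^{2k}\leq p-q$ for $k\geq1$. Hence $\lambda(p)-\lambda(q)\leq\mu(p-q)$, with $\mu=\lambda(1)-\lambda(0)=2\log2-1$. The function $L(t)=h(t)+\mu t(1-t)$ therefore satisfies
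$$pL(q^2)-qL(p^2)=p^2q^2\big(\lambda(p)-\lambda(q)-\mu(p-q)\big)\leq0.$$
Let $0<t<1/4$ and $q=\sqrt t$. Combining this with $(P_2)$ and symmetry, we get
$$\frac{H(t)}{L(t)}\geq\frac{H(t')}{L(t')},\quad\text{where}\quad t'=\min\{p^2,1-p^2\}\geq\min\{1/4,2t\}.$$
Finitely many such steps lead into $[1/4,1/2]$. As $L\geq h$, it remains to prove $H\geq0.72L$ on this interval.

Let $1/4\leq t<1/2$. For $q$ near $1/2$, \eqref{eqn:chord} gives $c(t,1/2)\geq c(q^2,p^2)>pq$. So $c(t,1/2)\geq1/4$, and by \eqref{eqn:ratio},
$$H(t)\geq\frac{1+4t}3\log2,\quad t\in[1/4,1/2].$$
Since $L$ is concave, $L(1/4)<0.635$ and $L'(1/4)<1.292$, we have $L(t)\leq0.32(1+4t)$ on the same interval. The theorem follows from $(\log2)/0.96>0.72$.

\begin{rem}\label{rem:repair}
In \cite[Section 3]{HX23}, the function $g(t)=(h(t)-th'(t))/t^2$ is evaluated as $(2t-1)t^{-2}\log(1-t)$, whereas it equals $-t^{-2}\log(1-t)$. The idea used there, moving $(x,y)$ parallel to the diagonal, still works. Let $H=h$, so that $g=-\phi'$, and put
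$$d=x-y,\quad P=\frac{1+d}2,\quad Q=\frac{1-d}2,\quad\Delta(t)=Q\phi(t)-P\phi(t+d).$$
We need $\Delta(y)>0$. We have $P^2=Q^2+d$, so $\sqrt x+\sqrt y\leq1$ gives $y\leq Q^2$. Also $\Delta(Q^2)>0$ by \eqref{eqn:lambda}. Since $t(1-t)g(t)=1-\sum_{k\geq1}t^k/(k(k+1))$ is decreasing, for $0<t\leq Q^2$ we have
$$\frac{g(t+d)}{g(t)}\leq\frac t{t+d}\cdot\frac{1-t}{1-t-d}\leq\frac{Q^2}{P^2}\cdot\frac{1-Q^2}{1-P^2}=\frac{Q(1+Q)}{P(1+P)}<\frac QP.$$
Thus $\Delta'<0$ on $(0,Q^2]$, and Theorem \ref{thm:HX} follows.
\end{rem}

\begin{rem}\label{rem:info}
Let $X$ be a bit with $\Pr(X=0)=p$, let $Y$ be a finite-valued observation, and put $\pi=\Pr(X=0\mid Y)$. Let $\tau$ be the total variation distance (half the $\ell^1$ distance) between the law of $(X,\dots,X,Y)$, with $X$ repeated $n$ times, and the product of its marginals. Then $\tau=\tau^*-\mathbb E\,T(\pi)$, where $\tau^*=1-p^{n+1}-q^{n+1}$ and
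$$T(t)=\min\{t,x\}+\min\{1-t,y\}-xt-y(1-t).$$
The function $T$ is linear between the points $0$, $x$, $1-y$, $1$, where it takes the values $0$, $x(1+y-x)$, $y(1+x-y)$, $0$. By concavity, for small $\varepsilon>0$ the least residual uncertainty $\mathbb E\,H(\pi)$ subject to $\tau\leq\tau^*-\varepsilon$ is
$$\varepsilon\min\Big\{\frac{H(x)}{x(1+y-x)},\ \frac{H(y)}{y(1+x-y)}\Big\}.$$
The two values are attained with posteriors in $\{0,x,1\}$ and in $\{0,1-y,1\}$, respectively. So \eqref{eqn:P} says precisely that the first of these observations is strictly better than the second.
\end{rem}

\end{document}
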